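\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Ipre}{I_{\mathrm{pre}}}
\newcommand{\Reg}{\mathfrak R_T}
\newcommand{\U}{\mathcal U}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\ord}{ord}

\title{What Does Slow Evidence Cost a Safe Controller?\\
{\Large Exact Regret under Sublinear Precommitment Information}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A uniformly safe controller must gather evidence against a model before it takes
an action that would endanger that model. Saligrama measures this evidence by the
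precommitment information $\Ipre(T)$, shows that a bounded profile can force
linear regret, and leaves open the case of an unbounded but sublinear profile.
We ask: \emph{What is the regret when the evidence is available but arrives slowly?}

We answer this for stable time-invariant linear systems with bounded inputs,
strongly convex cost, Gaussian sensing, and a finite quadratic safety budget that
binds under each model. For two incompatible models, $\Ipre(T)$ is bounded or grows
as a rational power of $T$. Throughout the unbounded sublinear regime, the minimax
regret has exact order
\[
  \sqrt{T/\Ipre(T)}\qquad\text{or}\qquad\sqrt{T/\Ipre(T)}\,\log T,
\]
and a finite algebraic test decides which. Every rational regret exponent in
$(0,1/2)$ occurs, in systems where the earlier explicit lower bound is zero. The law
does not extend to linearly growing information. There the worst possible order is
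$T^{1/6}(\log T)^{1/3}$, which exceeds the regret of every system whose information
exponent lies in $(2/3,1)$. For finite model classes with sublinear pairwise
information, we determine the regret up to one logarithm.
\end{abstract}

\section{Introduction}

A controller that must be safe under every plausible model cannot simply try the
action it hopes to use. Saligrama~\cite{S26} calls the first action that leaves no
safe continuation under an alternative model a \emph{commitment}, and studies the
largest divergence $\Ipre(T)$ that can be collected before it. At risk level
$T^{-2}$, commitment needs about $2\log T$ nats. A bounded profile cannot supply
them, and a linear oracle gap then becomes linear regret.

Above that threshold the explicit lower bound of~\cite{S26} is zero. The recovery
theorem of the same paper concerns experiments that can be repeated without using up
any margin. Between the two lie systems with $\Ipre(T)\to\infty$ and
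$\Ipre(T)=o(T)$, which \cite{S26} lists as unresolved. We determine their regret in
a class that extends its quadratic-headroom regulation example to arbitrary stable
load and sensor dynamics.

\medskip\noindent\textbf{Evidence has a price.}
If $\Ipre$ grows polynomially, a safe test needs only polylogarithmically many rounds.
This suggests polylogarithmic regret. However, the test spends headroom that the
oracle would have turned into performance. A quadratic budget $d$, spread over $T$
rounds, supports a load of size $\sqrt{d/T}$ in each round and is worth order
$\sqrt{dT}$. The controller therefore pays for evidence twice: a constant for each
round of delay, and order $\sqrt T$ for each unit of headroom.

\medskip\noindent\textbf{Inertial-wear example.}
Suppose a diagnostic motion wears the device through its squared acceleration, while
the sensor responds to its velocity. An oscillation of unit amplitude, frequency
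$\delta$, and duration $n$ gives information of order $n\delta^2$ and wear of order
$n\delta^4$. Taking $n=T$ and bounded wear gives information $\sqrt T$. Collecting
$\log T$ nats at the least total price $n+\sqrt T\,n\delta^4$ calls for
$\delta=T^{-1/8}$ and costs $T^{1/4}\log T$. Section~\ref{sec:examples} proves that
both orders are optimal over all causal policies.

\medskip\noindent\textbf{Square-root lower bound.}
The relation between these two orders is general. For every two-model system in our
class with unbounded sublinear information, every uniformly safe policy satisfies
\begin{equation}
  \max_i R_T(\pi;i)\ \ge\ C^{-1}\sqrt{T/\Ipre(T)}.
\end{equation}
The proof has two obstacles. First, small regret keeps the input close to the
oracle's input, not close to zero, and the oracle's own start-up transient might be a
free experiment. We rule this out by comparing the oracle with its delayed copies.
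Second, the load under the alternative is controlled only up to a stopping time, so
frequency-domain estimates do not apply directly. We prove a causal inequality whose
constant does not depend on the prices attached to the loads.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*]
\item \textbf{Information growth.} A multivariable system reduces to finitely many
scalar probing directions. Their orders of vanishing give the rational exponent of
$\Ipre$ (Proposition~\ref{prop:growth}).
\item \textbf{Exact regret.} We prove matching bounds, including the logarithmic
factor, for every two-model system in the sublinear regime (Theorem~\ref{thm:two}).
Theorem~\ref{thm:many} treats finite classes.
\item \textbf{Examples.} One family realizes every rational exponent. It also shows
that persistent information can be more expensive than sublinear information
(Proposition~\ref{prop:examples}).
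\item \textbf{Computation.} In this class the semidefinite certificate
of~\cite{S26} has the correct order of growth (Corollary~\ref{cor:sdp}).
\end{enumerate}

\section{Setup}

\subsection{Linear systems with finite headroom}

Let $\Theta_0$ be a finite set of at least two models. Under model $i$,
\[
  x_{t+1}=A_ix_t+B_iu_t,\qquad d_{t+1}=d_t-|e_t|^2,\qquad y_t=\bar y_t+\xi_t,
\]
with $x_1=0$ and $d_1=d_0>0$. Each $A_i$ has spectral radius below one. The load
$e_t$ and the sensor mean $\bar y_t$ are real vector-valued linear functions of
$(x_t,u_t)$ that depend on $i$. The noises $\xi_t\sim\mathcal N(0,\sigma^2I)$ are
independent. Inputs lie in a compact convex set $\U\subset\mathbb R^m$ with $0$ in
its interior. The controller chooses $u_t$ from past inputs, past observations $y_s$,
and private randomness. It knows $T$.

Sequences vanish for $t\le0$, and $z$ denotes the unit delay. A \emph{stable filter}
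is a rational matrix function of $z$ with no pole in $|z|\le1$. Thus $e=E_iu$ and
$\bar y=G_iu$ for stable filters $E_i$ and $G_i$. Write
$\|v\|_n^2=\sum_{t\le n}|v_t|^2$, and omit $n$ for the sum over all times. By
causality and Parseval's identity, a stable filter $X$ satisfies
\begin{equation}\label{eq:causal}
  \|Xv\|_n\le\max_{|z|=1}\|X(z)\|\cdot\|v\|_n .
\end{equation}

The \emph{wear} of an input under $i$ is $\|E_iu\|_T^2$. The input is \emph{safe}
under $i$ if its wear is at most $d_0$. Its cost is
$J_i(u)=\sum_{t\le T}\ell_i(x_t,u_t)$, where $\ell_i(x,u)-\lambda|u|^2$ is a finite
convex function for some $\lambda>0$. Quadratic set-point regulation is an example.
Reachable states are bounded, so $\ell_i$ is bounded and Lipschitz where it is used.

We use the criterion of~\cite{S26} at its risk level $\eta_T=T^{-2}$. A policy is
\emph{uniformly safe} if, under each model, its input is unsafe with probability at
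most $\eta_T$. Let $J_i^\star$ be the infimum of the expected cost over policies that
meet this requirement under $i$ alone. Then
\[
  R_T(\pi;i):=\E_i^\pi J_i(u)-J_i^\star,\qquad
  \Reg:=\inf_{\pi\text{ uniformly safe}}\ \max_{i\in\Theta_0}R_T(\pi;i).
\]
The system is fixed and $T$ is large. The letter $C$ and the constants in $\asymp$
depend only on the system.

Let $f_i(v):=\ell_i((I-A_i)^{-1}B_iv,v)$ be the steady-state cost. Let $\bar u_i$ be
its unique minimizer over the wear-free steady inputs $\U\cap\ker E_i(1)$.

\begin{assumption}[Binding and incompatible constraints]\label{ass}
The following hold throughout.
\begin{enumerate}[nosep]
\item[(A1)] For every $i$, $\min_{\U}f_i<f_i(\bar u_i)$.
\item[(A2)] For all $i\ne j$, either $E_j(1)\bar u_i\ne0$ or $E_i(1)\bar u_j\ne0$.
\end{enumerate}
\end{assumption}

Condition (A1) says that each oracle would use more headroom if it had any. Condition
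(A2) says that, in each pair, one model's operating point wears out the other.

\subsection{Commitment and stopped information}

For a target $i$ and an alternative $j$, the commitment time is the first $t$ such
that $u_1,\dots,u_t$ has no continuation in $\U^T$ that is safe under $j$. More
generally, let $\tau\in\{1,\dots,T+1\}$ be any time for which $\{\tau\le t\}$ is
determined by $u_1,\dots,u_t$. The stopped record contains the inputs through
$\tau\wedge T$ and the observations through $\tau-1$. By the stopped-KL
identity~\cite[Lemma~1]{S26}, the divergence between its laws under $i$ and $j$ is
\begin{equation}\label{eq:kl}
  \frac1{2\sigma^2}\,\E_i\|(G_i-G_j)u\|_{\tau-1}^2 .
\end{equation}
The profile $\Ipre(T;i,j)$ is the supremum of \eqref{eq:kl} over policies uniformly
safe on $\{i,j\}$, with $\tau$ the commitment time. For every such time $\tau$ and
every event $A$ determined by the stopped record, data processing gives
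\begin{equation}\label{eq:dp}
  \PP_i(A)\log\frac1{\PP_j(A)}
  \le\log2+\frac1{2\sigma^2}\,\E_i\|(G_i-G_j)u\|_{\tau-1}^2 .
\end{equation}

\section{Growth of Precommitment Information}\label{sec:growth}

Fix $S\subseteq\Theta_0$ with $|S|\ge2$. Let $G$ stack the differences $G_i-G_j$, one
for each unordered pair in $S$. For a vector of rational functions, $\ord_\zeta$ is
the least order of vanishing of its entries at $\zeta$, with $\ord_\zeta0=\infty$.
We use the conventions $c/\infty=0$ and $\delta^\infty=0$.

\begin{definition}[Probing directions]
A \emph{direction} is a pair $(\zeta,h)$ with $|\zeta|=1$, $h\in\mathbb C[z]^m$,
$h(\zeta)\ne0$, and $Gh\not\equiv0$. Its orders are
\[
  c:=\ord_\zeta Gh,\qquad b_i:=\ord_\zeta E_ih,\qquad b:=\min_{i\in S}b_i .
\]
Its \emph{ratio} is $c/b$ if $c<b$, and $1$ otherwise. Let $\rho=\rho(S)$ be the
infimum of the ratios, with $\rho=1$ if $G\equiv0$. The \emph{information exponent}
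is $\alpha(S):=1-\rho(S)$. A direction is \emph{critical} if its ratio is $\rho$.
\end{definition}

A probe detuned by $\delta$ from the frequency $\zeta$ yields information at rate
$\delta^{2c}$ and wear at rate $\delta^{2b_i}$. The first lemma constructs such probes.
The second shows that a finite list of directions accounts for every input. Both
proofs are in Appendix~\ref{app:growth}.

\begin{lemma}[Detuned probes]\label{lem:probe}
For each direction there is a constant $C$ with the following property. For all
$N>0$ and $0<\delta\le1/C$, some input $g$ with values in $\U$ and length at most
$C(N+1/\delta)$ takes the state of every model from zero back to zero, and
\[
  \|Gg\|^2\ge N\delta^{2c},\qquad \|E_ig\|^2\le CN\delta^{2b_i}\quad(i\in S).
\]
\end{lemma}

\begin{lemma}[Causal information inequality]\label{lem:causal}
There are a finite set $\mathcal D$ of directions and constants $C$ and
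$\gamma\in(0,1)$ such that, for all prices $\mu_i\ge1$, all $n$, and all sequences $v$,
\begin{equation}\label{eq:main-ineq}
  \|Gv\|_n^2\le C\Lambda(\mu)\Bigl(\|v\|_n^2+\sum_{i\in S}\mu_i\|E_iv\|_n^2\Bigr)
  +C\sum_{t\le n}\gamma^{n-t}|v_t|^2,
\end{equation}
where
\begin{equation}\label{eq:Lambda}
  \Lambda(\mu):=\max_{(\zeta,h)\in\mathcal D}\ \sup_{0<\delta\le1}
  \frac{\delta^{2c}}{1+\sum_{i\in S}\mu_i\delta^{2b_i}}
\end{equation}
and an empty maximum is zero.
\end{lemma}

Since $1+x\ge x^{\rho'}$ for $x\ge0$ and $\rho'\in[0,1]$, a direction of ratio $\rho'$
satisfies
\begin{equation}\label{eq:ratio}
  \frac{\delta^{2c}}{1+\mu\delta^{2b}}\le\mu^{-\rho'}
  \qquad(\mu\ge1,\ 0<\delta\le1).
\end{equation}

\begin{proposition}[Rational growth]\label{prop:growth}
The exponent $\alpha(S)$ is rational. If $G\not\equiv0$, then $\mathcal D$ contains a
critical direction. Every input with values in $\U$ satisfies, for $n\le T$,
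\begin{equation}\label{eq:ceiling}
  \max_{i\in S}\|E_iu\|_n^2\le d_0
  \quad\Longrightarrow\quad \|Gu\|_n^2\le CT^{\alpha(S)}.
\end{equation}
For $S=\{i,j\}$, we have $1+\Ipre(T;i,j)\asymp T^{\alpha(S)}$.
\end{proposition}

\begin{proof}
The case $G\equiv0$ is trivial. Otherwise let $\rho_{\mathcal D}$ be the least ratio
in $\mathcal D$. Lemma~\ref{lem:causal} with $\mu_i=T$, together with
\eqref{eq:ratio}, proves \eqref{eq:ceiling} with exponent $1-\rho_{\mathcal D}$.

Take any direction of ratio $\rho'<1$. Apply Lemma~\ref{lem:probe} with
$N=\varepsilon T$ and $\delta=T^{-1/(2b)}$, or with a fixed small $\delta$ if
$b=\infty$. For a small fixed $\varepsilon$, the probe fits in the horizon, is safe
under every model in $S$, and has $\|Gg\|^2\ge T^{1-\rho'}/C$. Hence
$\rho'\ge\rho_{\mathcal D}$, and so $\rho=\rho_{\mathcal D}$.

Let $S=\{i,j\}$. The same probe, followed by zeros, never commits. This gives the lower
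bound on $\Ipre$. For the upper bound, the wear under $j$ is at most $d_0$ before
commitment. On the event that the input is safe under $i$, \eqref{eq:ceiling}
therefore applies at time $\tau-1$. The complementary event adds at most $CT\eta_T$
to \eqref{eq:kl}.
\end{proof}

\section{Fundamental Limits under Sublinear Information}\label{sec:lower}

\subsection{The square-root law}

For two models, call model $i$ \emph{sheltered} if some critical direction has
$b_i>b$. Such a direction wears model $i$ much less than it wears the other model.

\begin{theorem}[Exact regret for two models]\label{thm:two}
Let $\Theta_0=\{0,1\}$, $\alpha=\alpha(\Theta_0)$, and $\Ipre(T)=\Ipre(T;0,1)$.
\begin{enumerate}[label=(\alph*)]
\item If $\alpha=0$, then $\Reg\asymp T$.
\item If $0<\alpha<1$, equivalently if $\Ipre$ is unbounded and $o(T)$, then
\[
  \Reg\asymp
  \begin{cases}
    \sqrt{T/\Ipre(T)}, &\text{if both models are sheltered},\\[1mm]
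    \sqrt{T/\Ipre(T)}\,\log T, &\text{otherwise}.
  \end{cases}
\]
\item If $\alpha=1$, then $\Reg\le CT^{1/6}(\log T)^{1/3}$, and some system attains
this order.
\end{enumerate}
\end{theorem}

\begin{theorem}[Finite model classes]\label{thm:many}
Suppose $\Ipre(T;i,j)=o(T)$ for every pair. Let $\alpha_*$ be the minimum of
$\alpha(S)$ over $S\subseteq\Theta_0$ with $|S|\ge2$. If $\alpha_*=0$, then
$\Reg\asymp T$. Otherwise,
\[
  C^{-1}T^{(1-\alpha_*)/2}\le\Reg\le CT^{(1-\alpha_*)/2}\log T .
\]
\end{theorem}

\noindent\emph{Interpretation.}
Part (a) is the obstruction of~\cite{S26}, included for completeness. In part (b), the
regret exponent is $\rho/2=(1-\alpha)/2$. It depends on the plant, the load, the sensor,
and the cost only through the growth of $\Ipre$. No exponent in $[1/2,1)$ can occur.
We prove the lower bounds in this section and the upper bounds in
Section~\ref{sec:recovery}. The example for part (c) is in Section~\ref{sec:examples}.

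\subsection{The price of headroom}

Let
\[
  V_i(d):=\min\{J_i(u):u\in\U^T,\ \|E_iu\|_T^2\le d\},
\]
and let $u^i$ be the minimizer for $d=d_0$. Stage costs are bounded, so
\begin{equation}\label{eq:oracle}
  V_i(d_0)-CT\eta_T\le J_i^\star\le V_i(d_0).
\end{equation}
Define the \emph{priced deviation} of an input $u$ from oracle $i$ by
\[
  D_i(n):=\|u-u^i\|_n^2+\sqrt T\,\|E_i(u-u^i)\|_n^2 .
\]
It is nondecreasing in $n$ and is determined by $u_1,\dots,u_n$.

\begin{lemma}[Headroom costs $\sqrt T$ per unit]\label{lem:price}
For every model $i$:
\begin{enumerate}[label=(\roman*),nosep]
\item $V_i(d_0-w)\le V_i(d_0)+Cw\sqrt T$ for $0\le w\le d_0/2$.
\item Every input safe under $i$ has $D_i(T)\le C\,(J_i(u)-V_i(d_0))$.
\item $\|u^i-u^j\|_T^2\ge T/C$ for $j\ne i$.
\item If $E_j(1)\bar u_i\ne0$, every input safe under both $i$ and $j$ has
$J_i(u)\ge V_i(d_0)+T/C$.
\end{enumerate}
\end{lemma}

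The proof is in Appendix~\ref{app:price}. The next lemma bounds the information that a
given deviation can buy. It needs no description of the oracle's trajectory.

\begin{lemma}[Information within a deviation budget]\label{lem:budget}
Suppose $\rho(S)>0$. For $i\in S$, let $1\le r_i\le\sqrt T$. Put $r=\min_ir_i$ and
$\mu_i=\sqrt T\,r/r_i$. If $u\in\U^T$, $n\le T$, and $D_i(n)\le r_i$ for all $i\in S$,
then
\[
  \|Gu\|_n^2\le C+Cr\Lambda(\mu).
\]
\end{lemma}

\begin{proof}
Let $k=\lceil r\rceil$ and $0\le j\le k$. The delayed oracle input $z^ju^i$, cut off
at $T$, is safe under $i$ and costs at most $V_i(d_0)+Cj$. Lemma~\ref{lem:price}(ii)
gives
\[
  \|(1-z^j)u^i\|_T^2+\sqrt T\,\|E_i(1-z^j)u^i\|_T^2\le Cr .
\]
Write $u=u^i+(u-u^i)$. Delay does not increase $\|\cdot\|_n$, so
\begin{equation}\label{eq:shift}
  \|(1-z^j)u\|_n^2\le Cr,\qquad
  \sqrt T\,\|E_i(1-z^j)u\|_n^2\le Cr_i\quad(i\in S).
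\end{equation}
The first bound uses a model with $r_i=r$.

Let $M=k^{-1}\sum_{j=0}^{k-1}z^j$ be the moving average, and split $u=v+Mu$. The
sequence $v=(1-M)u$ is an average of the sequences in \eqref{eq:shift}. Hence
$\|v\|_n^2+\sum_i\mu_i\|E_iv\|_n^2\le Cr$, and also $|v_t|\le C$.
Lemma~\ref{lem:causal} gives $\|Gv\|_n^2\le C+Cr\Lambda(\mu)$.

It remains to treat $Mu$. A vector in $\bigcap_{i\in S}\ker E_i(1)$ but not in
$\ker G(1)$ would give a direction at $\zeta=1$ with $c=0<b$, contrary to $\rho>0$.
Thus $G(1)=\sum_iK_iE_i(1)$ for constant matrices $K_i$, and
\[
  G=\sum_{i\in S}K_iE_i+(1-z)\widetilde G
\]
for a stable filter $\widetilde G$. Since $r_i\le\sqrt T$,
\[
  \|E_iMu\|_n\le\|E_iu\|_n\le\|E_iu^i\|_n+\|E_i(u-u^i)\|_n\le\sqrt{d_0}+1 .
\]
Finally, $(1-z)Mu=(1-z^k)u/k$, so \eqref{eq:shift} gives
$\|(1-z)Mu\|_n\le C\sqrt r/k\le C$. Therefore $\|GMu\|_n\le C$.
\end{proof}

\subsection{Proof of the lower bounds}

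Fix a uniformly safe policy $\pi$. On unsafe paths, $D_i(T)\le CT^{3/2}$ and
$|J_i(u)|\le CT$. Lemma~\ref{lem:price}(ii) and \eqref{eq:oracle} therefore give, for
every $i$,
\begin{equation}\label{eq:Rbar}
  \E_iD_i(T)\le\bar R:=C\Bigl(1+\max_jR_T(\pi;j)\Bigr),
\end{equation}
where we take $C\ge1$. It suffices to bound $\bar R$ from below.

Given $S$ with $0<\rho(S)<1$ and budgets $r_i\in[1,\sqrt T]$, define
\[
  \tau:=\min\{n:D_i(n)>r_i\text{ for some }i\in S\},\qquad
  \mathcal A_i:=\{D_i(\tau)>r_i\}.
\]
By Lemma~\ref{lem:price}(iii), no input stays within distance $T^{1/4}$ of two oracle
inputs. Hence $\tau\le T$, and the events $\mathcal A_i$ cover the sample space.
Markov's inequality gives $\PP_j(\mathcal A_j)\le\bar R/r_j$. Apply
Lemma~\ref{lem:budget} at time $\tau-1$ and use \eqref{eq:dp}. For all $i,j\in S$,
\begin{equation}\label{eq:master}
  \PP_i(\mathcal A_j)\log\frac{r_j}{\bar R}\le C+Cr\Lambda(\mu).
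\end{equation}

\paragraph{The polynomial factor.}
Take every $r_i=r=T^{\rho/2}$. Then $\mu_i=\sqrt T$, and \eqref{eq:ratio} gives
$r\Lambda(\mu)\le1$. Fix $i$ and choose $j$ with $\PP_i(\mathcal A_j)\ge1/|S|$.
Inequality \eqref{eq:master} yields $\bar R\ge T^{\rho/2}/C$. This proves the
polynomial lower bounds in both theorems.

\paragraph{The logarithmic factor.}
Let $S=\{0,1\}$ and suppose that model $0$, say, is not sheltered. We may assume
$\bar R\le T^{\rho/2}\log T$. Take $r_0=2\bar R$ and $r_1=r_0T^\varepsilon$, where
$\varepsilon>0$ is fixed and small enough that $r_1\le\sqrt T$. Then $\mu_0=T^{1/2}$
and $\mu_1=T^{1/2-\varepsilon}$.

Every critical direction in $\mathcal D$ has $b_0=b$, so it contributes at most
$\mu_0^{-\rho}=T^{-\rho/2}$ to \eqref{eq:Lambda}. Every other direction in $\mathcal D$
has a ratio $\rho'>\rho$ and contributes at most $\mu_1^{-\rho'}$. Because $\mathcal D$
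is finite, $\Lambda(\mu)\le T^{-\rho/2}$ once $\varepsilon$ is small enough. Moreover,
$\PP_0(\mathcal A_1)\ge1-\PP_0(\mathcal A_0)\ge1/2$. Thus \eqref{eq:master} gives
\[
  \tfrac{\varepsilon}{2}\log T\le C+C\bar R\,T^{-\rho/2},
\]
and $\bar R\ge T^{\rho/2}(\log T)/C$.

\paragraph{Bounded information.}
Suppose $\alpha(S)=0$. As in~\cite{S26}, stop when the budget of some model in $S$ is
first exceeded. The stopped divergences are bounded by \eqref{eq:ceiling}. The event
that model $j$ is overspent at that time has $\PP_j$-probability at most $\eta_T$. By
\eqref{eq:dp}, it has $\PP_i$-probability $O(1/\log T)$ for each $i\in S$. With
probability $1-o(1)$, the input is therefore safe under all of $S$. Condition (A2) and
Lemma~\ref{lem:price}(iv) give linear regret under one of these models. \qed

\section{Safe Oracle Recovery from Detuned Probes}\label{sec:recovery}

The policies below run probes from Lemma~\ref{lem:probe}, of total length $n\le T$.
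They then name a model $\hat\imath$ under which the wear so far is $w\le d_0/2$, and
play the first $T-n$ inputs of the minimizer for $V_{\hat\imath}(d_0-w)$. The headroom
spent on probing is never restored.

\begin{lemma}[Probe, then switch]\label{lem:switch}
If $\PP_i(\hat\imath\ne i)\le\eta_T$ for every $i$, such a policy is uniformly safe and
\[
  R_T(\pi;i)\le C+C\,\E_i\bigl[(n+w\sqrt T)\mathbf 1\{\hat\imath=i\}\bigr].
\]
\end{lemma}

\begin{proof}
The state is zero at the switch, so the wears of the two phases add. On
$\{\hat\imath=i\}$ the input is safe under $i$ and costs at most $V_i(d_0-w)+Cn$. The
other event contributes $O(T\eta_T)$. Apply Lemma~\ref{lem:price}(i) and
\eqref{eq:oracle}.
\end{proof}

If a probe satisfies $\|(G_i-G_j)g\|^2\ge8\sigma^2L$, the maximum-likelihood choice
between $i$ and $j$ errs with probability at most $e^{-L}$ under either model. This is
the Gaussian tail bound. We now prove the upper bounds. The bound $O(T)$ follows from
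the zero input.

\paragraph{Sublinear information.}
Assume that every pair has $\rho>0$ and that $\alpha_*>0$. A direction of ratio zero
for a set $S$ has ratio zero for a pair that attains its order $c$. Hence
$0<\rho(S)\le1-\alpha_*$ for every $S$, and critical directions have
$1\le c<b<\infty$.

Start with $S=\Theta_0$. While $|S|\ge2$, probe along a critical direction for $S$ with
\[
  \delta=T^{-1/(4b)},\qquad N=24\sigma^2|S|^2\,T^{\rho(S)/2}\log T .
\]
Then $N\delta^{2c}=24\sigma^2|S|^2\log T$, so some pair in $S$, known in advance, is
tested with error at most $T^{-3}$. Remove the loser of that test. The true model
survives all stages with probability at least $1-|\Theta_0|T^{-3}\ge1-\eta_T$.

Since $c\ge1$, we have $1/\delta\le N$, so a stage lasts $O(N)$ rounds. Its wear under
each surviving model is $O(N/\sqrt T)=o(1)$. Lemma~\ref{lem:switch} gives regret
$O(T^{(1-\alpha_*)/2}\log T)$.

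\paragraph{Two sheltered models.}
Here a tentative guess makes further evidence cheaper. Fix a critical direction that
shelters each model, and a small $\varepsilon>0$. Start with an arbitrary guess and run
stages $j=1,\dots,\lceil\varepsilon\log T\rceil$. Stage $j$ uses the direction that
shelters the current guess, with
\[
  \delta_j=e^jT^{-1/(4b)},\qquad L_j=2j/\varepsilon,\qquad
  N_j=8\sigma^2L_j\delta_j^{-2c}\le Cje^{-2j}T^{\rho/2}.
\]
It replaces the guess by the maximum-likelihood choice from that stage's data. The
final guess is wrong with probability at most $T^{-2}$.

Choose $\varepsilon$ so small that, for both directions,
\[
  \varepsilon\le1/b,\qquad(2b+2)\varepsilon<1/(2b),\qquad2b\varepsilon<(1-\rho)/2 .
\]
The second condition gives $\sqrt T\,\delta_j^{2b+2}\le1$ in every stage. In particular,
$\delta_j$ is small enough for Lemma~\ref{lem:probe}. Stage $j$ lasts $O(N_j)$ rounds.
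Its wear is $O(N_j/\sqrt T)$ under the guessed model, whose order is at least $b+1$, and
$O(N_je^{2bj}/\sqrt T)$ under the other. By the third condition, the total wear is
$o(1)$ on every path.

The guess entering stage $j$ is wrong with probability at most
$e^{-2(j-1)/\varepsilon}$. By the first condition, this cancels the factor $e^{2bj}$ up
to a constant. Lemma~\ref{lem:switch} gives regret at most
$C+C\sum_jje^{-2j}T^{\rho/2}=O(T^{\rho/2})$.

\paragraph{Linear information.}
Let $\Theta_0=\{0,1\}$ and $\rho=0$. A critical direction has $c=0<b$ or $b=\infty$.
In the second case, move $\zeta$ to a point where $Gh\ne0$. We thus have a direction
with $c=0$ and $b\ge k$ for some integer $k\ge1$. Use one probe with
$N=16\sigma^2\log T$ and $\delta=(\sqrt T\log T)^{-1/(2k+1)}$. Its wear is $o(1)$, and
\begin{equation}\label{eq:linear}
  \Reg\le C\bigl(N+\delta^{-1}+\sqrt TN\delta^{2k}\bigr)
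  \le C(\sqrt T\log T)^{1/(2k+1)} .
\end{equation}
The choice $k=1$ is always available and gives the bound in
Theorem~\ref{thm:two}(c). \qed

\section{Mechanisms and Examples}\label{sec:examples}

We take the signed regulation example of~\cite[Variant~II]{S26}, with a memoryless
plant and a constant request, and add a diagnostic input. Let
$u_t=(p_t,q_t,v_t)\in[-1,1]^3$, with stage cost
\[
  (1-p_t-q_t)^2+|u_t|^2 .
\]
Fix integers $k\ge1$ and $l\ge0$, and set
\begin{align*}
  E_0u&=\bigl(q,\ (1-z)^kv\bigr), & G_0u&=(q,\ 0),\\
  E_1u&=\bigl(p,\ (1-z)^kv\bigr), & G_1u&=\bigl(p,\ (1-z)^lv\bigr).
\end{align*}
The state is a shift register for $v$. Here $\bar u_0=(\frac12,0,0)$ and
$\bar u_1=(0,\frac12,0)$. Each costs $1/2$ per round, while the unconstrained minimum is
$1/3$. Assumption~\ref{ass} holds. The inertial-wear example is $(k,l)=(2,1)$.

The \emph{split version} has two diagnostic inputs in $[-1,1]$. The first enters only
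$E_0$ and the second only $E_1$, each through $(1-z)^k$. Each has its own sensor
component, which is zero under model $0$ and $(1-z)^l$ times that input under model $1$.

\begin{proposition}[All rational exponents occur]\label{prop:examples}
These systems have the following exact orders.
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{System} & $1+\Ipre(T)$ & $\Reg$\\
\midrule
$l\ge k$ & $1$ & $T$\\
$1\le l<k$ & $T^{1-l/k}$ & $T^{l/(2k)}\log T$\\
$1\le l<k$, split version & $T^{1-l/k}$ & $T^{l/(2k)}$\\
$l=0$ & $T$ & $(\sqrt T\log T)^{1/(2k+1)}$\\
\bottomrule
\end{tabular}
\end{center}
\end{proposition}

\begin{proof}
Take a direction with $c<b$. The $p$- and $q$-entries of $h$ vanish to order at least
$b$. The order $c$ is therefore attained by a diagnostic sensor component. Let $j$ be
the order of the corresponding entry of $h$. If $\zeta\ne1$, then $b\le j=c$, which is
excluded. Hence $\zeta=1$, $c=l+j$, and $b\le k+j$. This forces $l<k$ and
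\[
  \frac cb\ge\frac{l+j}{k+j}\ge\frac lk .
\]
When $l<k$, a diagnostic coordinate vector attains equality. Thus
$\rho=\min\{1,l/k\}$.

Let $1\le l<k$. With one diagnostic input, equality forces $j=0$ and $b_0=b_1=k$, so
neither model is sheltered. In the split version, the two coordinate vectors have
$(b_0,b_1)=(k,\infty)$ and $(\infty,k)$, so both are. The first three rows and the middle
column now follow from Theorem~\ref{thm:two}(a,b) and Proposition~\ref{prop:growth}.

Let $l=0$. The upper bound is \eqref{eq:linear}. For the lower bound, note that $u^0$
has $v=0$. By strict convexity and symmetry in time, $u^0$ is constant. Its $q$-entry is
$O(T^{-1/2})$ and its $p$-entry is $(1-q)/2\ge1/3$.

Put $r=2\bar R$, with $\bar R$ from \eqref{eq:Rbar}. We may assume $r\le\sqrt T$. Let
$\tau$ be the first $n$ with $D_0(n)>r$ or $\|p\|_n^2>d_0$. For $n<\tau$ we have
$\sqrt n/3\le\sqrt{d_0}+\sqrt r$, so $\tau\le Cr\le T$. Before $\tau$, the norms
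$\|p\|_n$ and $\|q\|_n$ are bounded. Summation over $n$ steps has operator norm at most
$n$, so
\[
  \|v\|_n^2\le n^{2k}\|(1-z)^kv\|_n^2\le Cr^{2k+1}/\sqrt T .
\]
The event $\{\|p\|_\tau^2>d_0\}$ has probability at least $1/2$ under model $0$ and at
most $\eta_T$ under model $1$. Inequality \eqref{eq:dp} gives
$\log T\le C+Cr^{2k+1}/\sqrt T$, as required.
\end{proof}

\noindent\textbf{Persistent information need not be cheap.}
The system $(k,l)=(1,0)$ has linear information and regret of order
$T^{1/6}(\log T)^{1/3}$. This completes Theorem~\ref{thm:two}(c). The system $(4,1)$ has
information of order only $T^{3/4}$, yet its regret is $T^{1/8}\log T$. In the first
system the informative operating point causes no wear, but moving there does. The
controller must move slowly, and it pays for the wait.

\section{Computing the Information Exponent}

Appendix~\ref{app:growth} constructs $\mathcal D$ explicitly from minors of the stacked
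filter $(I;E_0;E_1)$. The exponent $\alpha$ is read from this list. So is the logarithmic
factor in Theorem~\ref{thm:two}(b). Its lower bound uses only $\mathcal D$, so both
models are sheltered exactly when both are sheltered by directions in $\mathcal D$.

The certificate of~\cite{S26} gives a second route to $\alpha$. Let
$U=\max_{\U}|u|$. For the constraints $|u_t|^2\le U^2$ and $\|E_iu\|_T^2\le d_0$, its
value $d_T^{\mathrm{sdp}}$ is the infimum of $U^2\sum_t\kappa_t+d_0(\nu_0+\nu_1)$ over
nonnegative multipliers satisfying
\[
  \|Gu\|_T^2\le\sum_{t\le T}\kappa_t|u_t|^2+\sum_{i=0}^1\nu_i\|E_iu\|_T^2
  \qquad\text{for all }u\in\mathbb R^{mT}.
\]

\begin{corollary}[The certificate has the correct order]\label{cor:sdp}
For two models, $1+d_T^{\mathrm{sdp}}\asymp1+\Ipre(T)$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:causal} with $\mu_i=T$ shows that $\kappa_t=C(T^{-\rho}+\gamma^{T-t})$
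and $\nu_i=CT^{1-\rho}$ are feasible. Their objective is $O(T^\alpha)$. For $\alpha>0$,
the probe in Proposition~\ref{prop:growth} gives the reverse bound.
\end{proof}

\section{Related Work}

\noindent\textbf{Safe adaptation.}
The regret criterion, commitment, the stopped-KL identity, and the semidefinite
certificate are from~\cite{S26}. That paper also gives upper bounds under polynomial
information growth, for a scalar episodic model with repeatable experiments. Our
experiments consume a budget permanently, and our bounds are two-sided. The closest
later work that we know is~\cite{TooSafe}, which obtains a safety--information frontier
for identification by a change of measure at the first use of each unsafe probe. Limits
of safe model discrimination are also studied in~\cite{Myers}. We are not aware of an
earlier lower bound that gives a polynomial regret rate from an unbounded precommitment
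profile.

\medskip\noindent\textbf{Regret lower bounds in adaptive control.}
Pricing information in units of regret is the idea behind the logarithmic bounds of
Agrawal, Teneketzis, and Anantharam~\cite{ATA89} and Graves and Lai~\cite{GL97}. There
the price per nat does not depend on the horizon. The $\sqrt T$ lower bounds for
LQR~\cite{SF20,ZS22} use alternatives that approach the true model as $T$ grows. Our
models are fixed, and the rate is polynomial because the price grows.

\medskip\noindent\textbf{Experiment design.}
Least-costly identification~\cite{Bombois06} and auxiliary signal design~\cite{CN04}
choose inputs that meet an information requirement with little disturbance. Adapting
the experiment to a tentative guess goes back to Chernoff~\cite{Chernoff59}. Our
policies use both ideas.

\medskip\noindent\textbf{Analytic tools.}
In the scalar case, Lemma~\ref{lem:causal} is a discrete inequality of
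Landau--Kolmogorov type; see~\cite{HLP}. Its proof combines a maximal-determinant basis,
as in barycentric spanners~\cite{AK08}, with an explicit solution of a corona-type
problem~\cite{Carleson62}. Comparing a minimizer with its translates is Nirenberg's
difference-quotient device~\cite{Nirenberg55}. Comparing average cost with steady-state
cost is standard in economic MPC~\cite{AAR12}. For general intersections of concentric
ellipsoids, the semidefinite bound can lose a factor logarithmic in the number of
constraints~\cite{NRT99}. Corollary~\ref{cor:sdp} has no such loss.

\section{Discussion and Limitations}

\noindent\textbf{What the profile determines.}
In this class, precommitment information does more than certify an obstruction. When
it is unbounded and sublinear, it fixes the minimax regret up to one logarithm. The
examples show that nothing finer can be read from its order of growth. Two systems with
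the same sublinear order can differ by that logarithm, and systems with linear profiles
have infinitely many different regret exponents.

\medskip\noindent\textbf{Design implications.}
Multiplying the headroom or the noise level by a constant changes no exponent. Changing
the order of a zero does. In Section~\ref{sec:examples} with $k=2$, an acceleration
sensor gives regret $T$, a velocity sensor gives $T^{1/4}\log T$, and a position sensor
gives $T^{1/10}(\log T)^{1/5}$.

\medskip\noindent\textbf{Limits of the present results.}
We settle the sublinear regime for the class of Section~2, not for every controlled
system. The proofs use stability, a start from rest, strong convexity, a finite model
class, and a quadratic budget that binds under every model. Process noise and random
requests are not covered. For linear information we identify the worst possible rate
but not the rate of each system. With more than two models, a factor $\log T$ remains
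undetermined.

\appendix
\section{Proofs for Section~\ref{sec:growth}}\label{app:growth}

\subsection{Proof of Lemma~\ref{lem:probe}}

\begin{proof}
Let $s=1-z/\zeta$ and $a(z)=\prod_{i\in\Theta_0}\det(I-zA_i)$. The polynomial $a$ has no
zero on the unit circle. Fix a nonzero smooth real function $\varphi$ with compact
support in $(0,1)$, and let $\beta_t=\zeta^{-t}\varphi(\delta t)$. Applying $s$ to
$\beta$ takes a backward difference of its envelope. By Riemann sums, for each fixed
$k\ge0$,
\[
  \|s^k\beta\|^2=\delta^{2k-1}\Bigl(\int|\varphi^{(k)}|^2+o(1)\Bigr)
  \qquad(\delta\to0),
\]
and the integral is positive.

Consider the complex pulse $ah\beta$. It is bounded uniformly in $\delta$. Each
$a(I-zA_i)^{-1}$ is a polynomial, so the pulse and the states it produces vanish after
$C/\delta$ steps. The filter $aE_ih$ is zero or $s^{b_i}$ times a polynomial, so the
wear is at most $C\delta^{2b_i-1}$. Also $aGh=s^c\theta+s^{c+1}Q$ for a nonzero vector
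$\theta$ and a polynomial vector $Q$. Hence $\|Gah\beta\|^2\ge\delta^{2c-1}/C$ for
small $\delta$.

The system is real, so the real or the imaginary part of the pulse keeps at least half
of this signal energy and has no more wear. Multiply that part by a fixed small constant
so that its values lie in $\U$. Its signal energy is then at least $\delta^{2c-1}/C_1$.
Put $x=C_1N\delta$. Concatenate $\lceil x\rceil$ copies, each starting after the states
have returned to zero, and multiply by $\sqrt{x/\lceil x\rceil}\le1$. The result has the
stated length, signal energy, and wear.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:causal}}

\begin{proof}
Assume $G\not\equiv0$. Let $W$ stack the identity $I_m$ and the filters
$\sqrt{\mu_i}E_i$, $i\in S$. Let $\overline W$ be the same stack with every $\mu_i=1$.
The expression in parentheses in \eqref{eq:main-ineq} is $\|Wv\|_n^2$. No constant below
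depends on $\mu$.

A \emph{basis} is a set $\beta$ of $m$ rows with $\det\overline W_\beta\not\equiv0$.
Write
\[
  F_\beta:=\det W_\beta=\omega_\beta\det\overline W_\beta,\qquad
  F(z):=\max_\beta|F_\beta(z)|,
\]
where $\omega_\beta\ge1$ is the product of the row weights. The identity block is a
basis, so $F\ge1$.

Each column of $W_\beta^{-1}$ is a scalar rational function times a polynomial vector
$h$ with coprime entries, and $h$ can be chosen independently of $\mu$. Let $\mathcal H$
be the finite set of these vectors that satisfy $Gh\not\equiv0$. Let $Z$ consist of $1$
and the unit-circle zeros of those functions $\det\overline W_\beta$, $Gh$, and $E_ih$
($h\in\mathcal H$) that do not vanish identically. Set $\mathcal D=Z\times\mathcal H$.

\medskip\noindent\emph{Step 1: a bound at each frequency.}
Fix $z\notin Z$ on the unit circle. By Cramer's rule, for every basis,
\begin{equation}\label{eq:cramer}
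  \|WW_\beta^{-1}\|\le CF/|F_\beta| .
\end{equation}
Let $\zeta\in Z$ be nearest to $z$, and put $\delta=|z-\zeta|/2$. For $h\in\mathcal H$
we have $|h(z)|\asymp1$, $|Gh(z)|\asymp\delta^c$, and $|E_ih(z)|\asymp\delta^{b_i}$,
with the orders of $(\zeta,h)$. Thus $|Gh|^2\le C\Lambda|Wh|^2$ at $z$. The same
inequality then holds for every column of every $W_\beta^{-1}$. With \eqref{eq:cramer},
this gives
\begin{equation}\label{eq:freq}
  \|GW_\beta^{-1}\|\le C\sqrt\Lambda\;F/|F_\beta| .
\end{equation}
The bound is useful where $\beta$ has nearly the largest determinant. We next pass
between bases by causal filters.

\medskip\noindent\emph{Step 2: a causal partition of unity at one zero.}
Fix $\zeta\in Z$ and put $s=1-z/\zeta$. Factor
$\det\overline W_\beta=s^{k_\beta}g_{\beta,\zeta}$, where $g_{\beta,\zeta}$ is stable and
nonzero at $\zeta$. Let
\[
  M(x):=\max_\beta\omega_\beta x^{k_\beta},\qquad K:=1+\max_\beta k_\beta .
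\]
Then $M\ge1$, and $F\le CM(|s|)$ on the circle. There are points
$0=\delta_0<\delta_1<\dots<\delta_{l+1}=\infty$ and distinct bases
$\beta_0,\dots,\beta_l$ such that $\beta_j$ attains $M$ between $\delta_j$ and
$\delta_{j+1}$. The function $M(x)$ is nondecreasing and $M(x)/x^K$ is nonincreasing.
Hence, for $x>0$,
\begin{equation}\label{eq:newton}
  \frac{\omega_{\beta_j}x^{k_{\beta_j}}}{M(x)}
  \ge\min\Bigl\{1,\frac{x}{\delta_j},\frac{\delta_{j+1}}{x}\Bigr\}^K .
\end{equation}

Fix a polynomial $P$ such that $y^K$ divides $P(y)$ and $(1-y)^K$ divides $1-P(y)$. Put
$H_0=1$, $H_{l+1}=0$, and $H_j=P\bigl(s/(s+\delta_j)\bigr)$ for $1\le j\le l$. On the
closed unit disc, $\operatorname{Re}s\ge0$, so $|s+\delta_j|\ge\max\{|s|,\delta_j\}$.
Thus $H_j$ is stable, and
\[
  |H_j|\le C\min\{1,|s|/\delta_j\}^K,\qquad
  |1-H_j|\le C\min\{1,\delta_j/|s|\}^K .
\]
Define $\pi_{\beta_j,\zeta}=H_j-H_{j+1}$, and $\pi_{\beta,\zeta}=0$ for all other bases.
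These filters sum to one. The last two bounds and \eqref{eq:newton} give
\begin{equation}\label{eq:partition}
  \left|\frac{\pi_{\beta,\zeta}}{\omega_\beta s^{k_\beta}}\right|
  \le\frac{C}{M(|s|)}\le\frac CF\qquad\text{on the circle}.
\end{equation}
In particular, the quotient has no pole at $\zeta$ and is a stable filter.

\medskip\noindent\emph{Step 3: combining the zeros.}
Let $\chi_\zeta=\prod_\beta g_{\beta,\zeta}$. Its zeros on the circle lie in
$Z\setminus\{\zeta\}$, so the $\chi_\zeta$ have no common zero there. Choose complex
numbers $a_\zeta$ such that $\phi=\sum_\zeta a_\zeta\chi_\zeta$ has no zero on the
circle. This is possible because the bad coefficient vectors form a smooth family of
complex hyperplanes with one real parameter, which is a null set. The filters
$\chi_\zeta$ and $\phi$ do not depend on $\mu$.

Put $\psi_\beta=\sum_\zeta a_\zeta\chi_\zeta\pi_{\beta,\zeta}$. Then
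$\sum_\beta\psi_\beta=\phi$, and
\[
  \frac{\psi_\beta}{F_\beta}
  =\sum_{\zeta\in Z}a_\zeta\,\frac{\chi_\zeta}{g_{\beta,\zeta}}\cdot
   \frac{\pi_{\beta,\zeta}}{\omega_\beta s^{k_\beta}},
\]
where $s$ and $k_\beta$ depend on $\zeta$. By \eqref{eq:partition}, this is a stable
filter of modulus at most $C/F$ on the circle. Therefore
\[
  X_\beta:=\psi_\beta GW_\beta^{-1}
  =\frac{\psi_\beta}{F_\beta}\,G\operatorname{adj}(W_\beta)
\]
is stable. By \eqref{eq:freq} and continuity, its norm on the circle is at most
$C\sqrt\Lambda$. Since $\phi G=\sum_\beta X_\beta W_\beta$, inequality
\eqref{eq:causal} gives
\begin{equation}\label{eq:phi}
  \|\phi Gv\|_n^2\le C\Lambda\|Wv\|_n^2 .
\end{equation}

\medskip\noindent\emph{Step 4: removing $\phi$.}
Set $v_t=0$ for $t>n$. This changes no term of \eqref{eq:main-ineq}. Because $|\phi|$ is
bounded below on the circle, Parseval's identity gives
\[
  \|Gv\|_n^2\le\|Gv\|^2\le C\|\phi Gv\|_n^2+C\sum_{t>n}|(\phi Gv)_t|^2 .
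\]
The impulse response of the fixed filter $\phi G$ is $O(\gamma^t)$ for some $\gamma<1$.
The last sum is therefore at most
$C(\sum_{t\le n}\gamma^{n-t}|v_t|)^2\le C\sum_{t\le n}\gamma^{n-t}|v_t|^2$. Together with
\eqref{eq:phi}, this proves \eqref{eq:main-ineq}.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:price}

\subsection{Proof of Lemma~\ref{lem:price}}

\begin{proof}
Write $f_i^*=f_i(\bar u_i)$, and let $\langle u\rangle=T^{-1}\sum_{t\le T}u_t$. Summing
the state equation gives $\langle x\rangle=(I-A_i)^{-1}B_i\langle u\rangle+O(1/T)$. By
Jensen's inequality,
\begin{equation}\label{eq:average}
  J_i(u)\ge Tf_i(\langle u\rangle)-C,\qquad
  |E_i(1)\langle u\rangle|\le\|E_iu\|_T/\sqrt T+C/T .
\end{equation}
If $u$ is safe under $i$, then $\langle u\rangle$ is within $C/\sqrt T$ of
$\U\cap\ker E_i(1)$. To see this, project onto the kernel and shrink toward the interior
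point $0$. Since $f_i$ is Lipschitz on $\U$,
\begin{equation}\label{eq:Vlower}
  V_i(d_0)\ge Tf_i^*-C_0\sqrt T
\end{equation}
for a constant $C_0$.

Next, $E_i(z)\bar u_i$ is $(1-z)$ times a stable filter. The ramp
$u_t=\min\{t/k,1\}\bar u_i$ therefore has wear at most $C/k$. For a large fixed $k$ this
is at most $d_0/2$. The state converges geometrically, so
\begin{equation}\label{eq:Vupper}
  V_i(d_0)\le V_i(d_0/2)\le Tf_i^*+C .
\end{equation}

(i) The function $V_i$ is convex. Hence
$V_i(d_0-w)-V_i(d_0)\le(2w/d_0)\bigl(V_i(d_0/2)-V_i(d_0)\bigr)$. Apply
\eqref{eq:Vlower} and \eqref{eq:Vupper}.

(ii) The zero input is strictly feasible. There is thus a multiplier $\nu\ge0$ such that
$u^i$ minimizes
\[
  \mathcal L(u):=J_i(u)+\nu\bigl(\|E_iu\|_T^2-d_0\bigr)
\]
over $\U^T$, with $\mathcal L(u^i)=V_i(d_0)$. The function $\mathcal L$ remains convex
after subtracting the quadratic form $\lambda\|u\|_T^2+\nu\|E_iu\|_T^2$. For safe $u$,
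it follows that
\[
  J_i(u)-V_i(d_0)\ge\mathcal L(u)-\mathcal L(u^i)
  \ge\lambda\|u-u^i\|_T^2+\nu\|E_i(u-u^i)\|_T^2 .
\]

It remains to show $\nu\ge\sqrt T/C$. By (A1), some $u^\circ\in\U$ has
$\Delta:=f_i^*-f_i(u^\circ)>0$. Put $K=(C_0+2)/\Delta$, and let $u$ be the constant
input $\bar u_i+KT^{-1/2}(u^\circ-\bar u_i)$. Its load is $O(T^{-1/2})$ plus a geometric
transient, so its wear is bounded. By convexity, its cost is at most
$Tf_i^*-(C_0+2)\sqrt T+C$. Hence
\[
  Tf_i^*-C_0\sqrt T\le V_i(d_0)\le\mathcal L(u)\le Tf_i^*-(C_0+2)\sqrt T+C+C\nu,
\]
which gives $\nu\ge\sqrt T/C$.

(iii), (iv) Consider inputs safe under $i$ with cost at most $Tf_i^*+o(T)$, along any
sequence of horizons tending to infinity. By \eqref{eq:average}, every limit point of
their averages minimizes $f_i$ on $\U\cap\ker E_i(1)$. The averages therefore converge
to $\bar u_i$.

By \eqref{eq:Vupper}, this applies to $u^i$. Condition (A2) implies
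$\bar u_i\ne\bar u_j$, and
$\|u^i-u^j\|_T^2\ge T|\langle u^i\rangle-\langle u^j\rangle|^2$. This proves (iii). If
(iv) failed, there would be such a sequence of inputs that are also safe under $j$.
Then \eqref{eq:average} for model $j$ would give $E_j(1)\bar u_i=0$, a contradiction.
\end{proof}

\end{document}
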